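\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bs}{\bar s}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}

\title{Tight Bounds for Adaptive Evaluation of Uniformly Stable Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training loss of a $\gamma$-uniformly stable algorithm on $n$ examples is typically within $O(\gamma+1/\sqrt n)$ of its true loss (Feldman and Vondr\'ak, 2018), provided that the algorithm is fixed in advance. We study $k$ such algorithms that are trained on the same examples, each chosen after seeing the estimates reported for the earlier ones. For large $k$, existing tools estimate their true losses with error $\tilde O\big(\sqrt{(\gamma+1/n)\sqrt k}\big)$.

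We remove the outer square root for large $k$ and prove a matching lower bound. Given $m$ additional validation examples, the largest number of algorithms that can be evaluated to accuracy $\alpha$ is $\tilde\Theta\big(\alpha^2(m+\min\{n,1/\gamma\})^2\big)$. Thus the training set is worth $\min\{n,1/\gamma\}$ fresh examples. This holds as soon as $m$ suffices, up to logarithmic factors, for a single evaluation. It holds with $m=0$ when $\alpha$ exceeds $\gamma^{1/3}+n^{-1/2}$ by logarithmic factors. We also show that small $k$ behaves differently: without validation data, the error of every estimator is at least of order $\min\{\gamma k,\sqrt\gamma\}$. Our estimator is efficient and trains each algorithm once.
\end{abstract}

\section{Introduction}
We study how to estimate the true loss of learning algorithms that are chosen adaptively and trained on one dataset. Features, regularizers and step sizes are usually selected by trial and error, so the algorithm run today depends on what was measured yesterday. Generalization bounds based on stability do not cover this situation, since they assume that the algorithm is independent of the data.

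Following Feldman and Vondr\'ak \cite{FV18}, we represent an algorithm $A$ and a loss $\ell$ by the \emph{data-dependent function} $M(\bs,z)=\ell(A(\bs),z)$. Its true loss under a distribution $\cP$ is $\cE_\cP[M(\bs)]=\E_{z\sim\cP}[M(\bs,z)]$.

\begin{defn}[\cite{BE02}]
A function $M\colon Z^n\times Z\to[0,1]$ has uniform stability $\gamma$ if replacing one entry of $\bs$ never changes any value $M(\bs,z)$ by more than $\gamma$.
\end{defn}

The case of one fixed function is well understood. The training loss differs from the true loss by $O(\gamma+1/\sqrt n)$ in root mean square and by $O(\sqrt{(\gamma+1/n)\ln(1/\delta)})$ with probability $1-\delta$ \cite{FV18}. The second bound was improved in \cite{FV19,BKZ20} and then to $O(\gamma\ln(1/\delta)+\sqrt{\ln(1/\delta)/n})$ in \cite{NN26}, which is tight \cite{Dew26}. To describe repeated use of the data we take the game of adaptive data analysis \cite{DFH15a} and let the queries be stable algorithms.

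\begin{defn}
An \emph{estimator} holds i.i.d.\ examples $s_1,\dots,s_{n+m}$ from $\cP$. The training set is $\bs=(s_1,\dots,s_n)$, and the other $m\ge0$ examples are for validation. In each round $t\in[k]$ an \emph{analyst} submits a function $M_t$ with uniform stability $\gamma$, and the estimator returns a number $a_t$. The analyst may know $\cP$, but sees the data only through these numbers. The estimator is \emph{$(\alpha,\delta)$-accurate} if, for every $\cP$ and every analyst,
$$\Pr\Big[\max_{t\in[k]}\big|a_t-\cE_\cP[M_t(\bs)]\big|>\alpha\Big]\le\delta.$$
\end{defn}

For $m=0$, existing tools give the following two bounds on $\alpha$. Here and below a tilde hides factors polylogarithmic in $n,m,k,1/\alpha$ and $1/\delta$.
\begin{gather}
\tilde O\big(\gamma k+\sqrt{k/n}\big);\label{eq:union}\\
\tilde O\Big(\sqrt{(\gamma+1/n)\sqrt k}\Big).\label{eq:dp}
\end{gather}
For \eqref{eq:union}, round the training losses to multiples of $1/n$, and combine the exponential tail bound with a union bound over the $(n+1)^k$ transcripts. For \eqref{eq:dp}, add noise of size $\tilde O((\gamma+1/n)\sqrt k/\eps)$ to make the transcript differentially private with parameter $\eps$. The selection argument of \cite{BNS16,FV18} then bounds the bias by $O(\eps+\gamma)$.

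A third option is to withhold examples from training. Stability permits withholding about $\alpha/\gamma$ of them. However, $h$ examples can answer only about $\alpha^2h^2$ adaptive statistical queries \cite{SU15}. Even an optimal mechanism for statistical queries therefore reaches only $k\approx\alpha^4/\gamma^2$ in this way, as does \eqref{eq:dp}.

In stochastic convex optimization one typically has $\gamma\approx1/\sqrt n$, and \eqref{eq:dp} becomes $(k/n)^{1/4}$. If errors of size $\gamma$ accumulated like independent noise, the rate would be $\sqrt{k/n}$. This leads to the question of how uniform stability composes under adaptive use.

\subsection{Our Results}
Our bounds are expressed through the effective number of examples
$$n_*\doteq m+\min\{n,1/\gamma\}.$$
Throughout, $\gamma\le1$, and $c,C$ denote positive absolute constants.

\begin{thm}\label{thm:upper}
Let $\alpha,\delta\in(0,1/2)$ and $\Lambda=\ln(k/(\alpha\delta))$. There is an $(\alpha,\delta)$-accurate estimator whenever
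\begin{equation}\label{eq:conditions}
n_*\ge\frac{C\Lambda^3\sqrt k}{\alpha}\qquad\text{and}\qquad m+\min\Big\{n,\frac\alpha\gamma\Big\}\ge\frac{C\Lambda^6}{\alpha^2}.
\end{equation}
It trains each submitted algorithm once, uses only the losses of the resulting model on the examples, and otherwise runs in time polynomial in $n+m$ and $k$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $\gamma>0$. Each of the following holds on a suitable finite domain $Z$, even for estimators that have unlimited time and receive the full table of every $M_t$.
\begin{enumerate}
\item[(a)] If $n_*^{-1/2}\le\alpha\le1/100$ and $k\ge C\alpha^2n_*^2\ln^4(n+m)$, then no estimator is $(\alpha,1/2)$-accurate.
\item[(b)] If $k\ge24$ and $\alpha\le c\min\{\gamma k,\,n_*^{-1/2}\}$, then no estimator is $(\alpha,c)$-accurate.
\end{enumerate}
\end{thm}

The second condition in \eqref{eq:conditions} depends on $k$ only through logarithms. When it holds and $\alpha\le1/100$, the two theorems show that the largest feasible number of rounds is
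$$k=\tilde\Theta(\alpha^2n_*^2).$$
For $m=0$, Theorem~\ref{thm:upper} gives the error bound
\begin{equation}\label{eq:noholdout}
\tilde O\big((\gamma+1/n)\sqrt k+\gamma^{1/3}+n^{-1/2}\big).
\end{equation}
Combining \eqref{eq:union}, \eqref{eq:noholdout} and Theorem~\ref{thm:lower} shows that uniform stability obeys two different composition laws.

\begin{cor}
Let $m=0$, $\gamma\ge1/\sqrt n$ and $k\ge24$, and let $\delta$ be a small constant. The optimal error is $\tilde\Theta(\gamma k)$ for $k\le\gamma^{-1/2}$, and it is $\tilde\Theta(\gamma\sqrt k)$ for $\gamma^{-4/3}\le k\le\gamma^{-2}$.
\end{cor}

Part (b) also gives a new meaning to the rate $\sqrt{\gamma+1/n}$ of \cite{FV18}. That rate is loose for one algorithm. Without validation data, no estimator can beat it after about $\gamma^{-1/2}$ rounds.

We do not determine the optimal error for $m=0$ and $\gamma^{-1/2}<k<\gamma^{-4/3}$. In the setting of the corollary it lies, up to logarithmic factors, between $\sqrt\gamma+\gamma\sqrt k$ and $\min\{\gamma k,\gamma^{1/3}\}$.

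\paragraph{Our techniques}
An $\eps$-private choice can bias an empirical mean by $\eps$, so the proof of \eqref{eq:dp} needs $\eps\le\alpha$. We use a constant $\eps$ and repair the bias. The examples used for estimation are split into blocks. Each example has a weight, which takes a step of online gradient descent whenever the estimates of two adjacent blocks disagree. The regret bound for this weight contains a negative term that cancels the bias allowed by privacy. It follows that disagreements are rare.

The difficulty specific to learning algorithms is that the loss of each example depends on every training example. After about $1/\alpha^2$ steps of size $\alpha$, the weights would have sensitivity $\gamma/\alpha$, which is too large. We therefore drive each weight by independent random roundings of the losses. The weights of all \emph{other} examples are then private with respect to any given one, and the analysis can treat them as public.

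For Theorem~\ref{thm:lower}(a), the usual attacks identify most of the sample. This is impossible when $k\ll n$, since the answers carry too few bits. Instead, our analyst obtains a short sketch from which a stable function can recover a canonical approximation of its own input. The analyst never learns this approximation. It runs a separate tracing attack for every possible value, and the submitted function selects the right one. For part (b), a few bits about the best of many features suffice to make the selection of that feature stable.

\paragraph{Applications}
Theorem~\ref{thm:upper} applies to adaptive tuning of strongly convex empirical risk minimization, of gradient descent on smooth convex losses, and of learners with private predictions. At $\gamma=O(1/\sqrt n)$ and $k\ge n^{2/3}$ it improves the error from $\tilde O((k/n)^{1/4})$ to $\tilde O(\sqrt{k/n})$ with no validation data. Details are in Section~\ref{sec:apps}.

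\subsection{Additional related work}
When $\gamma=0$ the functions are statistical queries. The classical upper and lower bounds for them are $\tilde O(\sqrt k/\alpha^2)$ and $\Omega(\sqrt k/\alpha)$ examples \cite{DFH15a,BNS16,HU14,SU15}. The upper bound is tight for mechanisms that must also be accurate on the sample \cite{NSS18}; see also \cite{LT24}. The gap is the subject of recent work by Gribelyuk et al.\ \cite{GLL26}. Theorem~\ref{thm:upper} includes the case $\gamma=0$, but we claim no priority for that case. Our contribution concerns functions that depend on the data.

Comparing a training estimate with a holdout estimate, and paying only for disagreements, is the idea of the reusable holdout \cite{DFH15b}. Updating weights only after a detected error comes from private multiplicative weights \cite{HR10}, and bounded reweightings of this kind appear in dense model theorems \cite{RTTV08}. Our privacy condition is a form of joint differential privacy \cite{KPRU14}. Lemma~\ref{lem:transfer} adapts the stable-max argument of \cite{FV18}, which builds on \cite{BNS16}.

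The proof of Theorem~\ref{thm:lower}(a) uses random subset sums as in \cite{DN03}, one-time pads and interactive fingerprinting as in \cite{HU14,SU15}, and a version of the fingerprinting lemma \cite{BSU17}. The last query in part (b) applies a ramp to an extreme feature, a device also used in \cite{Dew26}. Elder \cite{Eld16} showed that uncertainty in the posterior can defeat every estimator, even when the analyst does not know $\cP$.

\section{Preliminaries}
We write $\bs^{i\gets z}$ for $\bs$ with entry $i$ replaced by $z$, and $\clip_I$ for projection onto an interval $I$. All functions are assumed measurable. Random variables $Y,Y'$ are \emph{$(\eps,\beta)$-close} if $\E f(Y)\le e^\eps\E f(Y')+\beta$ for every $f$ with values in $[0,1]$, and the same holds with $Y$ and $Y'$ exchanged.

We need a composition bound in which tests are paid for only when they raise an alarm. It is a simple case of target charging \cite{CL23}, and we include a proof.

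\begin{lem}\label{lem:comp}
Let $Y,Y'$ be random sequences of bounded length. Suppose that, given any common history, the conditional laws of step $r$ have a density ratio in $[e^{-\eps_r},e^{\eps_r}]$. Some steps are \emph{tests}, which have two outcomes of positive probability, ``alarm'' and ``pass''. The history determines $\eps_r$ and whether step $r$ is a test. Call a step \emph{charged} unless it is a test that passes. If $\sum_{r\text{ charged}}\eps_r^2\le\rho^2$ always holds and $0<\rho\le1/4$, then $Y,Y'$ are $(12\rho u,e^{-u})$-close for every $u\ge1$.
\end{lem}
\begin{proof}
Put $\lambda=1/(4\rho)\ge1$. Every step can be charged, so $\lambda\eps_r\le1/4$. Let $U_r$ be the log density ratio of step $r$ under $Y$ relative to $Y'$. Take expectations under $Y$, given the history. Since $\E e^{-U_r}=1$ and $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E U_r\le\E U_r^2$ and
$$\E e^{\lambda U_r}\le1+2\lambda^2\E U_r^2\le e^{2\lambda^2\eps_r^2}.$$
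For a test with alarm probabilities $p$ and $p'$ we have the better bound
$$\E U_r^2\le\eps_re^{\eps_r}\E|1-e^{-U_r}|=2\eps_re^{\eps_r}|p-p'|\le4\eps_r^2p.$$
With $x=32\lambda^2\eps_r^2\le2$, this gives $\E e^{\lambda U_r}\le1+px/4$. Multiplying the contribution of the alarm by $e^{-x}$ decreases the expectation by at least $pe^{-1/4}(1-e^{-x})\ge px/4$.

Hence $\exp\big(\lambda\sum_rU_r-32\lambda^2\sum_{r\text{ charged}}\eps_r^2\big)$ is a supermartingale, and $\E\exp(\lambda\sum_rU_r)\le e^2$. By Markov's inequality, $\sum_rU_r$ exceeds $4\rho(u+2)\le12\rho u$ with probability at most $e^{-u}$. This proves one direction, and the other is symmetric.
\end{proof}

We also use the regret bound of online gradient descent \cite{Zin03} in one dimension.

\begin{lem}\label{lem:ogd}
Let $w_1=1$ and $w_{r+1}=\clip_{[1-\nu,1+\nu]}(w_r-\eta g_r)$, and let $X=\sum_rg_r$. Then
$$\sum_rw_rg_r\le X-\nu|X|+\frac{\nu^2}{2\eta}+\frac\eta2\sum_rg_r^2.$$
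\end{lem}
\begin{proof}
Take $w=1-\nu\,\mathrm{sign}(X)$ and sum $(w_{r+1}-w)^2\le(w_r-w)^2-2\eta g_r(w_r-w)+\eta^2g_r^2$ over $r$.
\end{proof}

\section{Estimation by Reweighting}\label{sec:upper}
The first ingredient shows that the term $-\nu|X|$ in Lemma~\ref{lem:ogd} cancels the bias allowed by privacy. The deviation $\kappa$ below can be much smaller than $\eps$.

\begin{lem}\label{lem:transfer}
For $i\in[N]$, let $\zeta_i$ (a record) and $W_i$ (a view) be random variables, and let $X_i=h_i(W_i,\zeta_i)$, where $h_i$ takes values in $[-1,1]$. Let $\zeta_i'$ be an independent copy of $\zeta_i$ and put $\mu_i=\E_{\zeta_i'}[h_i(W_i,\zeta_i')]$. Let $\mu$ be a random variable. Assume that, for every $i$:
\begin{enumerate}
\item the conditional laws of $W_i$ given any two values of $\zeta_i$ are $(\eps,\beta)$-close;
\item $W_i$ determines $X_l$ for all $l\ne i$;
\item $|\mu-\mu_i|\le1/N$.
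\end{enumerate}
If $e^\eps\le1+\nu\le2$, $\kappa\in(0,1]$, $\beta\le1/e$ and $N\ge144\ln(1/\beta)/\kappa^2$, then
$$\Pr\Big[\frac1N\sum_{i}\big(X_i-\nu|X_i|\big)\ge\mu+\kappa\Big]\le\frac{14\beta}{\kappa}.$$
\end{lem}
\begin{proof}
Write $\phi(x)=x-\nu|x|=(1-\nu)x^+-(1+\nu)x^-$, and define
$$\Psi=\frac1N\sum_l\phi(X_l)-\mu,\qquad\Psi_i=\frac1N\sum_{l\ne i}\phi(X_l)-\mu_i,\qquad\theta(x)=\min\big\{1,e^{\kappa N(x-\kappa)/72}\big\}.$$
Then $\Psi_i$ is a function of $W_i$ and $|\Psi-\Psi_i|\le3/N$. Therefore
\begin{equation}\label{eq:theta}
|\theta(\Psi_i)-\theta(\Psi)|\le(e^{\kappa/24}-1)\,\theta(\Psi)\le\frac\kappa{12}\,\theta(\Psi).
\end{equation}
Averaging assumption 1 over two independent records shows that $(W_i,\zeta_i)$ and $(W_i,\zeta_i')$ are $(\eps,\beta)$-close. Let $X_i'=h_i(W_i,\zeta_i')$. Since $(1-\nu)e^\eps\le1$ and $e^\eps\le1+\nu$,
\begin{align*}
(1-\nu)\,\E[\theta(\Psi_i)X_i^+]&\le\E[\theta(\Psi_i)(X_i')^+]+\beta,\\
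(1+\nu)\,\E[\theta(\Psi_i)X_i^-]&\ge\E[\theta(\Psi_i)(X_i')^-]-\beta.
\end{align*}
Subtracting gives $\E[\theta(\Psi_i)(\phi(X_i)-\mu_i)]\le2\beta$. Now use \eqref{eq:theta}, the bound $|\phi(X_i)-\mu_i|\le3$, and assumption 3, and average over $i$:
$$\E[\Psi\,\theta(\Psi)]\le2\beta+\Big(\frac\kappa4+\frac1N\Big)\E\,\theta(\Psi)\le2\beta+\frac\kappa2\,\E\,\theta(\Psi).$$
The variable $(\Psi-\kappa/2)\theta(\Psi)$ is at least $\kappa/2$ when $\Psi\ge\kappa$. Because $\Psi\ge-4$, it is always at least $-5e^{-\kappa^2N/144}\ge-5\beta$. Hence $(\kappa/2)\Pr[\Psi\ge\kappa]\le7\beta$.
\end{proof}

We next describe the estimator. Until the last step of this section we assume, for a large constant $C_0$, that
\begin{equation}\label{eq:strong}
n_*\ge C_0\Lambda^3\sqrt k/\alpha\qquad\text{and}\qquad m\ge C_0\Lambda^6/\alpha^2.
\end{equation}

\paragraph{Parameters}
Let $L$ be the least positive integer with $2^{L/2}\ge128L^2/\alpha$. Put
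$$\kappa=2^{-L/2},\qquad\tau=\frac\alpha{5L},\qquad\beta=\frac{\delta}{40L(k+2^L)},\qquad u=\ln\frac1\beta,\qquad\sigma=\frac\tau u.$$
Then $L$ and $u$ are $O(\Lambda)$, while $1/\kappa$ and $1/\sigma$ are $O(\Lambda^2/\alpha)$. For $0\le j\le L$ let $B_j=2^{L-j}$ and $\nu_j=2^{-j/2}$, so that $\nu_j/\sqrt{B_j}=\kappa$.

Choose disjoint blocks $V_1,\dots,V_L$ of validation indices, each of size
$$N_1=\big\lceil144u/\kappa^2+72u/(\kappa\sigma)\big\rceil=O(\Lambda^5/\alpha^2).$$
By \eqref{eq:strong} they use at most $m/2$ indices. If $\min\{n,\lfloor1/\gamma\rfloor\}\ge m/2$, let $V_0$ consist of $\min\{n,\lfloor1/\gamma\rfloor\}$ \emph{training} indices. Otherwise let $V_0$ consist of the remaining validation indices. In both cases $N=|V_0|$ satisfies $N\ge\max\{n_*/4,m/2\}\ge N_1$. In the first case we also have $\gamma\le1/N$.

\paragraph{The estimator}
Every index $i$ in a block has a weight $w_i$, which starts at $1$ and is kept from round to round. In round $t$, let
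$$G_j=\frac1{|V_j|}\sum_{i\in V_j}w_i\,M_t(\bs,s_i),$$
always computed with the current weights.
\begin{enumerate}
\item For each $j\in[L]$ and $v\in\{-1,1\}$ in turn, run a \emph{test at level $j$}. It raises an alarm with probability $1/(1+e^{-y})$, where $y=\big(v(G_{j-1}-G_j)-2\tau\big)/\sigma$. On an alarm go to step 2. If all $2L$ tests pass, return $a_t=G_0+\mathrm{Laplace}(\sigma)$ and end the round.
\item Suppose that this is alarm number $r$, with level $j$ and sign $v$. Set $c_{j-1,r}=v/(4B_j)$ and $c_{j,r}=-v/(4B_j)$, and set $c_{l,r}=0$ for all other blocks $l$. For each $l\in\{j-1,j\}$ and $i\in V_l$, draw an independent uniform $\omega_{i,r}\in[0,1]$ and set
$$b_{i,r}=\begin{cases}2&\text{if }\omega_{i,r}\le\frac{1+M_t(\bs,s_i)}3,\\-1&\text{otherwise,}\end{cases}\qquad
w_i\gets\clip_{[1-\nu_l,1+\nu_l]}\big(w_i-\nu_l\sqrt{B_l}\,c_{l,r}b_{i,r}\big).$$
\item If level $j$ has now had $B_j$ alarms, \emph{halt} and answer all remaining queries by $0$. Otherwise return to step 1.
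\end{enumerate}
The mean of $b_{i,r}$ is $M_t(\bs,s_i)$, and all weights stay in $[0,2]$. There are fewer than $2^L$ alarms and at most $2L(k+2^L)$ tests. Block $j$ takes part only in alarms at levels $j$ and $j+1$, so
\begin{equation}\label{eq:c}
\sum_r|c_{j,r}|\le\frac12\qquad\text{and}\qquad\sum_r(2c_{j,r})^2\le\frac1{B_j}.
\end{equation}

By conditioning on its coins, we may assume that the analyst is deterministic. Define the record $\zeta_i=(s_i,(\omega_{i,r})_{r<2^L})$. Let the view $W_i$ consist of all examples except $s_i$, together with a log of all test outcomes, all answers, and all $b_{l,r}$ with $l\ne i$. The second ingredient is that this view is private.

\begin{lem}\label{lem:private}
For $i\in V_j$, the conditional laws of $W_i$ given any two values of $\zeta_i$ are $(\nu_j/2,\beta)$-close.
\end{lem}
\begin{proof}
Fix the other examples, which are independent of $\zeta_i$, and apply Lemma~\ref{lem:comp} to the log. A prefix of the log determines the queries so far and all weights except $w_i$. Together with $\zeta_i$ it determines $w_i$. For a test or an answer, a change of $x$ in the underlying statistic changes every log probability or log density by at most $x/\sigma$. It suffices to check that one can take $\rho=\nu_j/(24u)$.

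Suppose first that $j\ge1$. Given the prefix, changing $\zeta_i$ affects only $G_j$, by at most $2/N_1$. Thus only tests at levels $j$ and $j+1$ have $\eps_r>0$, and
$$\sum_{r\text{ charged}}\eps_r^2\le2B_j\Big(\frac2{N_1\sigma}\Big)^2=\frac{8\nu_j^2}{(\kappa\sigma N_1)^2}\le\frac{\nu_j^2}{(24u)^2}.$$

Now suppose that $j=0$ and $i$ is a training index. The loss of every other example changes by at most $\gamma\le1/N$. Hence $G_0$, and every difference of adjacent block estimates, changes by at most $4\gamma+2/N\le6/N$. The probabilities of the two values of $b_{l,r}$ are at least $1/3$ and change by at most $\gamma/3$, so each rounding has $\eps_r\le\gamma$. There are at most $2N\cdot2^L$ roundings. Therefore
$$\sum_{r\text{ charged}}\eps_r^2\le\frac{36(k+2^L)}{(N\sigma)^2}+\frac{2^{L+1}}N
=\frac1{u^2}\cdot O\Big(\frac{\Lambda^6k}{N^2\alpha^2}+\frac{\Lambda^{10}}{N^2\alpha^4}+\frac{\Lambda^6}{N\alpha^2}\Big).$$
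By \eqref{eq:strong} this is at most $1/(24u)^2$. If $i\in V_0$ is a validation index, the same bound holds, since only $G_0$ changes, by at most $2/N$, and the roundings cost nothing.
\end{proof}

It remains to combine the two ingredients with the regret bound.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume \eqref{eq:strong}. Let $t(r)$ be the round of alarm $r$. Let $w_{i,r}$ and $G_{j,r}$ be the weights and block estimates just before its update. For $i\in V_j$ put
$$X_i=\sum_rc_{j,r}b_{i,r},\qquad\mu^{(j)}=\sum_rc_{j,r}\,\cE_\cP[M_{t(r)}(\bs)].$$
We check the assumptions of Lemma~\ref{lem:transfer} for block $j$, with $\mu=\mu^{(j)}$ and $\nu=\nu_j$. The definition of $b_{i,r}$ expresses $X_i$ as a function $h_i(W_i,\zeta_i)$, which is bounded by $1$ by \eqref{eq:c}. Assumption 1 is Lemma~\ref{lem:private}, and $e^{\nu_j/2}\le1+\nu_j$. Assumption 2 is immediate. For a validation index, $\mu_i=\mu^{(j)}$. For a training index,
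$$\mu_i=\sum_rc_{0,r}\,\E_{z\sim\cP}\big[M_{t(r)}(\bs^{i\gets z},z)\big],$$
which is within $\gamma\le1/N$ of $\mu^{(0)}$ by stability. This proves assumption 3.

Consider the following events.
\begin{enumerate}
\item[(i)] For every $j$, $\frac1{|V_j|}\sum_{i\in V_j}(X_i-\nu_j|X_i|)\le\mu^{(j)}+\kappa$. By Lemma~\ref{lem:transfer} this fails with probability at most $14(L+1)\beta/\kappa$.
\item[(ii)] Every alarm has $v(G_{j-1}-G_j)\ge\tau$, every pass has $v(G_{j-1}-G_j)\le3\tau$, and every Laplace variable has magnitude at most $\tau$. Each test or answer violates this with probability at most $e^{-\tau/\sigma}=\beta$.
\item[(iii)] For every alarm $r$ and both of its blocks $j$, $\big|\frac1{|V_j|}\sum_{i\in V_j}w_{i,r}b_{i,r}-G_{j,r}\big|\le\kappa$. By Hoeffding's inequality each instance fails with probability at most $2e^{-N_1\kappa^2/18}\le2\beta$.
\item[(iv)] Before the estimator halts, $|G_L-\cE_\cP[M_t(\bs)]|\le\tau$ in every round. This fails with probability at most $2ke^{-2N_1\tau^2}\le2k\beta$. Indeed, $B_L=1$, so until halting the weights in $V_L$ equal $1$ and the run coincides with one in which all tests at level $L$ pass automatically. The queries of that run are independent of the examples in $V_L$, so Hoeffding's inequality applies.
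\end{enumerate}
By the choice of $\beta$, all four events hold with probability at least $1-\delta$. Suppose that they do.

Apply Lemma~\ref{lem:ogd} to $i\in V_j$ with $g_r=c_{j,r}b_{i,r}$ and $\eta=\nu_j\sqrt{B_j}$. By \eqref{eq:c}, its last two terms sum to at most $\nu_j/\sqrt{B_j}=\kappa$. Using (iii), this bound, and then (i),
\begin{equation}\label{eq:block}
\sum_rc_{j,r}G_{j,r}\le\frac\kappa2+\frac1{|V_j|}\sum_{i\in V_j}\sum_rw_{i,r}c_{j,r}b_{i,r}\le\mu^{(j)}+\frac{5\kappa}2.
\end{equation}
Since $\sum_jc_{j,r}=0$ for every $r$, the unknown true losses cancel: $\sum_j\mu^{(j)}=0$. Let $F_j$ be the number of alarms at level $j$. Summing \eqref{eq:block} over the blocks and using (ii) gives
$$\frac\tau4\sum_{j=1}^L\frac{F_j}{B_j}\le\sum_{j=0}^L\sum_rc_{j,r}G_{j,r}\le5L\kappa\le\frac{25\tau}{128}<\frac\tau4.$$
Thus $F_j<B_j$ for every $j$, and the estimator never halts. When it answers, (ii) gives $|G_0-G_L|\le3L\tau$. With (ii) and (iv), the error is at most $(3L+2)\tau\le\alpha$.

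Finally, assume only \eqref{eq:conditions}. Move $h=\lfloor\frac12\min\{n,\alpha/\gamma\}\rfloor$ training examples to the validation set, and put a fixed element of $Z$ in their places in the input of every $M_t$. The resulting functions of $n-h$ examples have stability $\gamma$, and every true loss changes by at most $\gamma h\le\alpha/2$. The new value of $n_*$ is at least half of the old one. For large $C$, condition \eqref{eq:strong} now holds with accuracy $\alpha/2$, which completes the proof.
\end{proof}

\section{Lower Bound for Many Rounds}
In this section we prove Theorem~\ref{thm:lower}(a). We construct a random pair consisting of a distribution and an analyst. Averaging then gives a fixed pair on which the estimator fails. Assume for now that $n\ge1/\gamma$. The hypotheses imply $n+m\ge10^4$. In this section we put
$$\Lambda=\ln(n+m),\qquad r=\lceil\alpha n_*\rceil+1,\qquad d=16r^2,\qquad D=(n+m)^4.$$
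From $n_*^{-1/2}\le\alpha\le1/100$ we get
\begin{equation}\label{eq:r}
\max\{\alpha/\gamma+1,\ \alpha m,\ 1/\alpha\}\le r\le(n+m)/50\qquad\text{and}\qquad\gamma d\ge1.
\end{equation}
An example is a pair $(x,y)$ of an \emph{identifier} $x\in[D]$ and a string of bits $y$. We draw an independent uniform string $y(x)$ for every $x$, and let $\cP$ be uniform on the pairs $(x,y(x))$. The identifiers of the training set are denoted by $\bar x$.

For two $n$-tuples, let $\dist$ be half the $\ell_1$ distance between their histograms. Replacing one entry moves a tuple by at most $1$. A nonnegative $\lambda$-Lipschitz function $f$ on a set of tuples extends to all tuples by the formula $\min_{\bs'}\{f(\bs')+\lambda\,\dist(\bs,\bs')\}$, truncated at $\max f$. If the set is empty we use the zero function.

\begin{lem}\label{lem:read}
Let $f\colon Z^n\to\{0,\dots,n\}$ be $1$-Lipschitz. With $O(\Lambda)$ queries the analyst can compute $\hat f\ge0$ such that $|\hat f-f(\bs)|\le r$ whenever the answers have error at most $\alpha$.
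\end{lem}
\begin{proof}
The function $M(\bs,z)=\clip_{[0,1]}(1/2+\gamma(f(\bs)-b))$ has stability $\gamma$. An answer of at least $1/2$ implies $f(\bs)\ge b-\alpha/\gamma$. A smaller answer implies $f(\bs)\le b+\alpha/\gamma$. Use binary search over integers $b$.
\end{proof}

\begin{lem}\label{lem:sketch}
There are $O(d\Lambda)$ functions $\chi_j\colon[D]\to\{0,1\}$ with the following property. Whenever $d\le\dist(\bar x,\bar x')\le2d$, some $j$ has $\big|\sum_i\chi_j(x_i)-\sum_i\chi_j(x_i')\big|>2r$.
\end{lem}
\begin{proof}
Let $v$ be the difference of the two histograms. It has integer entries, $\sum_xv_x=0$, and $\|v\|_2^2\ge\|v\|_1\ge2d$. For a uniformly random $\chi$, the variable $Y=2\sum_xv_x\chi(x)$ is a Rademacher sum with $\E Y^2=\|v\|_2^2$ and $\E Y^4\le3(\E Y^2)^2$. By the Paley--Zygmund inequality, $|Y|>\sqrt d=4r$ with probability at least $1/12$. There are at most $D^{4d}$ possible vectors $v$, so $O(d\ln D)$ independent functions work with positive probability.
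\end{proof}

\paragraph{First stage}
The analyst estimates all the sums $\sum_i\chi_j(x_i)$ using Lemma~\ref{lem:read}. Let $\mathcal K\subseteq[D]^n$ be the set of tuples whose sums are all within $r$ of the estimates. Any two members of $\mathcal K$ are at distance less than $d$ or more than $2d$. Hence $\mathcal K$ splits into clusters of diameter less than $d$ that are more than $2d$ apart.

Fix a representative of each cluster. For $\bar x'\in\mathcal K$, let $X(\bar x')\subseteq[D]$ be the set of identifiers in the representative of its cluster. Then $|X(\bar x')|\le n$, and fewer than $d$ entries of $\bar x'$ lie outside $X(\bar x')$. If the answers were accurate, the actual tuple $\bar x$ is in $\mathcal K$. We write $X^*=X(\bar x)$, and set $X^*=\emptyset$ if $\bar x\notin\mathcal K$. The next lemma lets the analyst use $X^*$ without knowing it.

\begin{lem}\label{lem:glue}
For each $X\subseteq[D]$, let $q_X\colon Z\to\{0,1\}$ vanish on all examples with identifier in $X$. Suppose that $\bar x\in\mathcal K$ and that the answers have error at most $\alpha$. Then $O(\Lambda)$ queries determine $\sum_{i\le n}q_{X^*}(s_i)$ to within $r$, and $\E_{z\sim\cP}[q_{X^*}(z)]$ to within $\alpha$.
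\end{lem}
\begin{proof}
On datasets $\bs'$ with $\bar x'\in\mathcal K$, define $f(\bs')=\sum_iq_{X(\bar x')}(s_i')$ and $M(\bs',z)=q_{X(\bar x')}(z)$. The function $f$ is $1$-Lipschitz within each cluster and takes values in $[0,d)$, so it is $1$-Lipschitz. The function $M(\cdot,z)$ is constant on each cluster, so it is $\gamma$-Lipschitz because $\gamma d\ge1$. Extend both functions to $Z^n$, apply Lemma~\ref{lem:read} to $f$, and submit $M$.
\end{proof}

\paragraph{Second stage}
This stage has $J$ phases of $T$ steps each, where
$$J=\lceil\log_2(n+m)\rceil,\qquad W=10r\sqrt\Lambda,\qquad T=\lceil10^4W^2\Lambda\rceil,\qquad\theta=\sqrt{48T\Lambda}.$$
The strings $y$ have one bit $y_{X,t}$ for each $X\subseteq[D]$ and each step $t\le JT$. For every $X$ the analyst keeps a set $E_X$ of \emph{exposed} identifiers, initially $X$, and a score for every identifier. Scores are reset to $0$ at the start of each phase. Step $t$ is as follows.
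\begin{enumerate}
\item Apply Lemma~\ref{lem:glue} to $q_X(x,y)=\mathbf 1[x\notin E_X]$. Let $\hat h$ be the estimate of the training sum.
\item Independently for each $X$, draw $p_X$ uniformly from $[0,1]$, and draw independent bits $\xi_X(x)$, $x\in[D]$, with mean $p_X$. Put $e_X(x)=\xi_X(x)\oplus y_{X,t}(x)$ and
$$q_X(x,y)=\mathbf 1[x\notin E_X]\cdot\big(y_{X,t}\oplus e_X(x)\big).$$
Apply Lemma~\ref{lem:glue}. Let $\hat A$ and $\hat p$ be the estimates of the training sum and of the true mean.
\item For each $X$ let
$$\phi_X=\clip_{[-1,1]}\Big(\frac{\hat A-p_X\hat h}W\Big)+\clip_{[-1,1]}\Big(\frac{\hat p-p_X}{3\alpha}\Big).$$
Add $\phi_X\cdot(\xi_X(x)-p_X)$ to the score of each $x\notin E_X$. If that score now exceeds $\theta$, add $x$ to $E_X$.
\end{enumerate}
The two stages use $O(r^2\Lambda^4)=O(\alpha^2n_*^2\Lambda^4)$ queries. Their analysis rests on the following form of the fingerprinting lemma.

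\begin{lem}\label{lem:fp}
Let $p$ be uniform on $[0,1]$ and, given $p$, let $\xi_1,\dots,\xi_u$ be independent bits with mean $p$. If $\phi(\xi,p)\in[-2,2]$ is Lipschitz in $p$, then
$$\E\Big[\phi\cdot\sum_i(\xi_i-p)\Big]\ge\E\big[-p(1-p)\,\partial_p\phi\big]-1.$$
\end{lem}
\begin{proof}
We have $\Pr[\xi\mid p]\sum_i(\xi_i-p)=p(1-p)\,\partial_p\Pr[\xi\mid p]$. Integrate by parts and use $\E|(1-2p)\phi|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We follow only the attack indexed by $X^*$ and drop this subscript. At the start of step $t$, let $U_t$ be the set of unexposed identifiers that occur among the $n+m$ examples. Let $h_t$ be the number of unexposed training examples.

Let $\mathcal F_t$ consist of the examples, the estimator's coins, all variables $p_X,\xi_X,e_X$ of earlier steps, those of step $t$ with $X\ne X^*$, and the bits $e(x)$ of step $t$ for identifiers absent from the data. These last bits are masked by unused uniform bits. Hence, given $\mathcal F_t$, the pair $(p,\xi)$ has its original distribution. Moreover, $\hat h$ is determined by $\mathcal F_t$. The remaining queries of step $t$, and therefore $\hat A$ and $\hat p$, are determined by $\mathcal F_t$ and $(\xi(x))_{x\in U_t}$.

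Call a step \emph{good} if $|\hat A-p\hat h|<W$ and $|\hat p-p|<3\alpha$. Let $I_t$ be the indicator of the following event: $\bar x\in\mathcal K$, the $n+m$ identifiers are distinct, all steps before $t$ are good, and $|\hat h-h_{t'}|\le r$ in every step $t'\le t$. Then $I_t$ is determined by $\mathcal F_t$ and is nonincreasing in $t$. Put $\pi=\E I_{JT}$.

\emph{An accurate estimator makes $\pi$ large.} Each of the following events has small probability.
\begin{itemize}
\item Two examples share an identifier. The probability is at most $(n+m)^{-2}$.
\item An identifier absent from the data is exposed in the second stage. Given $\mathcal F_t$ and $p$, its bit $\xi(x)$ is independent of $\phi$. Its score is therefore a martingale with increments bounded by $2$. The maximal Azuma inequality bounds the total probability by $DJe^{-\theta^2/(8T)}=J(n+m)^{-2}$.
\item In a step with $I_t=1$, the sum of $\xi(x)-p$ over the $h_t<d$ unexposed training examples exceeds $8r\sqrt\Lambda$ in magnitude, or its average over $[D]$ exceeds $2\sqrt{\Lambda/D}$ in magnitude. By Hoeffding's inequality the total probability is at most $4JT(n+m)^{-8}$.
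\end{itemize}
Since $JT\le(n+m)^4$, these probabilities sum to less than $1/4$. Suppose that none of the events occurs and that all answers have error at most $\alpha$. By induction on the steps,
$$|\hat A-p\hat h|\le2r+8r\sqrt\Lambda<W,\qquad|\hat p-p|\le\alpha+2\sqrt{\Lambda/D}+(2n+m)/D<3\alpha,$$
so $I_{JT}=1$. An $(\alpha,1/2)$-accurate estimator therefore has $\pi\ge1/4$.

\emph{Scores force $\pi$ to be small.} Put $\lambda_t=\hat h/W+1/(3\alpha)$. Suppose that $I_t=1$. From $|U_t|\le h_t+m$, $h_t<d$, $W\ge30r$ and \eqref{eq:r} we obtain
$$\frac{|U_t|}W+18\le\lambda_t\le2r.$$
With $\hat A,\hat p,\hat h$ held fixed, $-\partial_p\phi$ is nonnegative, and it equals $\lambda_t$ when the step is good. Since $\E[p(1-p)]=1/6$ and $p(1-p)\le1/4$, Lemma~\ref{lem:fp} gives
\begin{equation}\label{eq:drift}
\E\Big[\phi\sum_{x\in U_t}(\xi(x)-p)\;\Big|\;\mathcal F_t\Big]\ge\frac{|U_t|}{6W}+2-\frac r2\Pr[\text{step $t$ is not good}\mid\mathcal F_t].
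\end{equation}
Let $H_j=\E[I_t|U_t|]$ at the first step $t$ of phase $j$, and let $H_{J+1}=0$. Multiply \eqref{eq:drift} by $I_t$, sum over phase $j$, and take expectations. No score ever exceeds $\theta+2$, so the left side is at most $(\theta+2)H_j$. On the right side, $I_t|U_t|$ is nonincreasing, and at most one step with $I_t=1$ is not good. Thus
$$(\theta+2)H_j\ge T\Big(\frac{H_{j+1}}{6W}+2\pi\Big)-\frac r2.$$
Suppose that $\pi\ge1/4$. Then $T\pi\ge r/2$. Also $6W(\theta+2)\le T/2$, so $H_{j+1}+6W\pi\le H_j/2$ for all $j\le J$. This gives $H_J\le2^{1-J}(n+m)\le2$, and then $6W\pi\le1$, a contradiction.

If $n<1/\gamma$, then $n_*=n+m$. Omit the first stage, use only $X=\emptyset$, set $\hat h=\hat A=h_t=0$, and obtain $\hat p$ by submitting $M(\bs,z)=q_\emptyset(z)$. The same proof applies with all $n+m\le r/\alpha$ examples counted as validation examples.
\end{proof}

\section{Lower Bound for Few Rounds}
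We now prove Theorem~\ref{thm:lower}(b). Here the analyst does not know $\cP$, and only its last query is adaptive. Put
$$g=\Big\lceil\max\Big\{\frac1{\sqrt\gamma},\ \sqrt m,\ \frac{24}{\gamma k}\Big\}\Big\rceil,\qquad d=\lceil1/\gamma\rceil,\qquad x_0=\lceil n/2\rceil.$$
Estimating the mean of a single coin already incurs error $c/\sqrt{n+m}$ with constant probability. It therefore suffices to prove a lower bound of $c/g$. The coin also gives this bound when $n<16g^2$, because $m\le g^2$. So assume that $n\ge16g^2$.

For $b\in\{1,2\}$ let $p_b=1/(1+e^{b/g})$, let $\mu_b$ be the binomial distribution with parameters $n$ and $p_b$, and let $\tau_b=\mu_b([x_0,n])$. We have $p_1-p_2\ge1/(10g)$ and $p_b\le1/2-1/(5g)$. In particular, Hoeffding's inequality gives $\tau_b<1/2$.

\begin{lem}\label{lem:binomial}
For $b\in\{1,2\}$ and every integer $x\in[x_0,x_0+2g]$,
$$\frac{e^{-6}}{2g}\le\frac{\mu_b(x)}{\tau_b}\le\frac{e^6}{2g}.$$
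Moreover, $\mu_b([x_0-d,x_0))\le e^{4d/g+6}\,\tau_b$.
\end{lem}
\begin{proof}
The ratio $\mu_b(x+1)/\mu_b(x)=\frac{n-x}{x+1}e^{-b/g}$ is at most $e^{-1/g}$ for $x\ge x_0$. It is at least $e^{-3/g}$ for $0\le x<x_0+2g$, since there $\frac{n-x}{x+1}\ge1-8g/n\ge e^{-1/g}$. Hence $\mu_b(x)/\mu_b(x_0)\in[e^{-6},1]$ on $[x_0,x_0+2g]$, and
$$2ge^{-6}\mu_b(x_0)\le\tau_b\le2g\,\mu_b(x_0).$$
This proves the first claim. The second follows from $\mu_b([x_0-d,x_0))\le de^{3d/g}\mu_b(x_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\pi_1,\pi_2$ be probabilities proportional to $1/\tau_1,1/\tau_2$. Put $\tau=\pi_1\tau_1+\pi_2\tau_2<1/2$ and $K=\lfloor1/\tau\rfloor$. The domain is $Z=\{0,1\}^K$. Each feature $j\in[K]$ independently receives type $b$ with probability $\pi_b$. Under $\cP$ the features are independent, and a feature of type $b$ has mean $p_b$. Let $Y_j(\bs)$ be the sum of feature $j$ over the training set. Averaged over the types, the $Y_j$ are i.i.d.\ with law $\pi_1\mu_1+\pi_2\mu_2$.

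Let $\mathcal G$ be the event that:
\begin{enumerate}
\item exactly one feature $j^*$ has $Y_{j^*}\ge x_0$;
\item $Y_{j^*}\in[x_0+g,x_0+2g]$;
\item every other feature congruent to $j^*$ modulo $2^{k-1}$ has sum below $x_0-d$.
\end{enumerate}
The first condition has probability $K\tau(1-\tau)^{K-1}\ge1/(2e)$. Given the first, the second has probability at least $e^{-6}/2$ by Lemma~\ref{lem:binomial}. Given both, the third fails with probability at most
$$\frac K{2^{k-1}}\cdot\frac{e^{4d/g+6}\,\tau}{1-\tau}\le2^{2-k}e^{k/3+6}\le\frac12.$$
Here we used $d\le2/\gamma$, $g\ge24/(\gamma k)$ and $k\ge24$. Thus $\Pr[\mathcal G]\ge e^{-7}/8$.

For $t<k$, let $f_t(\bs)$ be the maximum of $Y_j$ over features whose $t$-th lowest binary digit is $1$, minus the maximum over the other features. An empty maximum is $0$. The analyst submits
$$M_t(\bs,z)=\clip_{[0,1]}\big(1/2+\gamma f_t(\bs)/2\big),$$
which has stability $\gamma$. On $\mathcal G$ we have $|f_t|\ge g$, so $|M_t-1/2|\ge\min\{1,\gamma g\}/2\ge1/(2g)$. Answers with error below $1/(20g)$ therefore reveal the residue of $j^*$ modulo $2^{k-1}$. Let $R$ be the residue class indicated by the answers. The last query is
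$$M_k(\bs,z)=\max_{j\in R}\;z_j\cdot\clip_{[0,1]}\big(\gamma(Y_j(\bs)-x_0+d)\big).$$
As a maximum of functions with stability $\gamma$, it has stability $\gamma$. On $\mathcal G$, and with the correct class $R$, it equals $z_{j^*}$. Hence, on $\mathcal G$, an estimator with error below $1/(20g)$ determines the type of $j^*$.

The whole interaction is a function of the examples and the estimator's coins. Given $\bs\in\mathcal G$, the posterior odds of the two types of $j^*$ are $\mu_1(Y_{j^*})/\tau_1$ to $\mu_2(Y_{j^*})/\tau_2$. By Lemma~\ref{lem:binomial}, each type has probability at least $e^{-12}/2$. The validation set adds $m$ tosses of this coin. Their two possible laws have Kullback--Leibler divergence at most $m/(8g^2)\le1/8$, and so total variation distance at most $1/4$. Any guess of the type is therefore wrong with conditional probability at least $3e^{-12}/8$. This proves that the error is at least $1/(20g)$ with constant probability.
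\end{proof}

\section{Applications}\label{sec:apps}
We return to the three families of algorithms considered in \cite[Section 5]{FV18}. Losses take values in $[0,1]$. In the first two cases they are convex and $1$-Lipschitz on a convex subset of the Euclidean unit ball.
\begin{itemize}
\item Empirical risk minimization with a $\lambda$-strongly convex objective has stability $O(1/(\lambda n))$ \cite{BE02,SSSS10}.
\item Running $T$ steps of projected gradient descent with step size $1/\sqrt T$ on $2\sqrt T$-smooth losses has stability $O(\sqrt T/n)$ \cite{HRS16}.
\item The expected loss of a learner with $\eps$-private predictions \cite{DF18} has stability $e^\eps-1$.
\end{itemize}
The analyst may change the feature map, the loss and the algorithm in every round. No bound on the dimension, or on the complexity of the space being searched, is needed. The usual choices in stochastic convex optimization give the following consequence of \eqref{eq:noholdout} and Theorem~\ref{thm:upper}.

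\begin{cor}
Suppose that each of $k$ adaptively chosen algorithms is of one of these three kinds, with $\lambda\ge1/\sqrt n$, $T\le n$ or $\eps\le1/\sqrt n$ respectively. Without validation data, their true losses can be estimated with probability $1-\delta$ to within
$$\alpha=\tilde O\big(\sqrt{k/n}+n^{-1/6}\big).$$
For $k\le n$, the second term can be dropped if $\lceil n/k\rceil$ validation examples are available. In both cases the model with the smallest estimate has true loss within $2\alpha$ of the best of the $k$ models.
\end{cor}

By Theorem~\ref{thm:lower}, no argument that uses only uniform stability can improve the term $\sqrt{k/n}$ by more than logarithmic factors. Better bounds may hold for these particular algorithms.

\end{document}
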